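# Clearing a Financial Network with Fire Sales: A Short Proof for the Partition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu and Yao proposed a partition algorithm for clearing a network of $n$ banks that sell an illiquid asset to pay their debts. Each round takes the maximal solution of the clearing equations for a tentative default set. Their main theorem is that this procedure finds the maximal equilibrium after at most $n$ augmentations of that set. We give a short, self-contained proof, valid for nonnegative balance-sheet data and any nonincreasing inverse demand function with values in $[0,1]$. The proof identifies each round with a relaxation in which only the banks already in default are required to pay within their means. These relaxations are nested and contain every equilibrium, so all comparisons between solutions follow from set inclusion.

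**Keywords:** Systemic risk, fire sale, partition algorithm, relaxation

## 1 Introduction

A bank that cannot pay its debts harms other banks in two ways. Its creditors receive less, and its asset sales lower the price at which everyone else can raise cash. Chen, Liu and Yao [3] combine the two effects in one equilibrium model. The model may have several equilibria, and their Theorem 8 states that a partition algorithm finds the one with the largest repayments. Their sensitivity and policy analyses start from this equilibrium.

In this paper we give a simpler proof of that theorem. All references to [3] concern the July 2014 manuscript; we have not examined the supplement to the journal version.

### 1.1 Contribution of the Current Paper

A complete proof has to establish three facts:

- The equations of each round have a maximal solution.
- A bank placed in default remains insolvent in later rounds.
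- The final solution dominates every equilibrium.

The equations of a round are awkward to compare with the equilibrium conditions, because they depart from them in opposite directions. Banks outside the default set are made to pay in full, which helps the system. Banks inside it are made to sell everything, which hurts it. The proof in [3] uses three auxiliary mappings, a limiting argument, two inductions over the rounds, two applications of a comparison theorem for parameterized fixed points, and the inverse of an M-matrix.

We keep the ordinary sale rule for every bank, and drop only the budget constraints of the banks outside the default set. The result is a relaxation of the equilibrium problem for *every* default set, and it shrinks as that set grows. Its greatest element therefore dominates all equilibria and decreases from round to round. One short induction shows that the algorithm computes exactly this element.

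The proof uses no limit of iterates, no matrix inverse and no external theorem. It requires neither continuity of the price nor a condition on the row sums of the liability matrix.

### 1.2 Related Literature

The partition algorithm descends from the fictitious default algorithm of Eisenberg and Noe [6], which Rogers and Veraart [8] extend to default costs. Such algorithms are commonly shown to be maximal by an induction that keeps the iterates above every equilibrium. A recent instance is Csáji et al. [5], who induct jointly on outer and inner iterations in a model with priorities and default costs.

Amini, Filipović and Minca [1] treat fire sales when the proceeds of a sale increase strictly with its size. They obtain uniqueness, so the choice among equilibria does not arise. Our reduction to payments and price is the one used there and by Feinstein [7].

The shortest earlier argument we know that allows multiple equilibria is Feinstein's two-paragraph justification of his Algorithm 5.1 [7], for continuous inverse demand. It deduces termination from monotonicity in the default set, and we share that outline. However, the right-hand sides of his equations decrease with the default set only at points where the added banks have no surplus. The argument does not address this restriction, the existence of the maximal solutions, or the comparison of the output with other equilibria. The relaxation settles all three together.

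The tools we use are classical. Lemma 7 is Tarski's supremum argument [10], written out in full. Adding violated constraints to a relaxation is ordinary constraint generation. Extreme elements of feasible sets, and related algorithms for complementarity problems, appear in Chandrasekaran [2], Cottle and Veinott [4] and Tamir [9]. For the model without asset sales, [3, Section 2.2] already views the algorithm as restoring feasibility step by step. Our contribution is the choice of relaxation in the presence of fire sales, and the resulting proof.

### 1.3 Paper Organization

Section 2 states the model, the algorithm and the theorem. Section 3 introduces the relaxations and discusses how to compute a single round. Section 4 concludes. The proofs are in the appendix.

## 2 The Model and the Partition Algorithm

### 2.1 Notations

Vectors are rows. Inequalities, minima $u\wedge v$ and positive parts $u^+$ are taken componentwise, and $|u|$ is the sum of the components of $u$. For $D\subseteq\{1,\dots,n\}$, we write $N$ for its complement and $u_D$ for the corresponding subvector. To allow a zero price, we set $0/0=0$ and $d/0=+\infty$ for $d>0$.

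### 2.2 The Market-Clearing Equilibrium

Bank $i$ owes $\ell_i$ in total and has external income $\beta_i$. It holds $\bar y_i$ units of a liquid asset and $\bar s_i$ units of an illiquid one. A fraction $p_{ij}$ of its repayment goes to bank $j$. We assume only that $\ell,\beta,\bar y,\bar s$ and $P=(p_{ij})$ are nonnegative. The illiquid asset is priced by an inverse demand function $Q$.

**Assumption 1.** The function $Q:[0,\infty)\to[0,1]$ is nonincreasing, and $Q(0)=1$.

The unknowns are the repayments $x$, the liquid sales $y$, the illiquid sales $s$ and the price $q$. As in [3], they range over
$$0\le x\le\ell,\qquad 0\le y\le\bar y,\qquad 0\le s\le\bar s,\qquad 0\le q\le 1.$$
The cash available to the banks is
$$c:=\beta+y+qs+xP. \tag{1}$$

**Definition 2.** A quadruple $(x,y,s,q)$ is an *equilibrium* if, for all $i$,
$$x_i=\ell_i\wedge c_i, \tag{2}$$
$$y_i=\bar y_i\wedge[\ell_i-\beta_i-(xP)_i]^+, \tag{3}$$
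$$s_i=\bar s_i\wedge\frac{[\ell_i-\beta_i-(xP)_i-y_i]^+}{q}, \tag{4}$$
$$q=Q(|s|). \tag{5}$$

We say that $(x,y,s,q)$ *dominates* $(x',y',s',q')$ if $x\ge x'$, $y\le y'$, $s\le s'$ and $q\ge q'$. A solution of a system is *maximal* if it dominates every solution of that system.

### 2.3 Solution via a Partition Algorithm

A tentative partition $(D,N)$ into default and non-default banks determines a system of equations. It consists of (5) together with
$$x_i=c_i,\quad y_i=\bar y_i,\quad s_i=\bar s_i\qquad\text{for } i\in D, \tag{6}$$
$$x_i=\ell_i\quad\text{and (3)–(4)}\qquad\text{for } i\in N. \tag{7}$$
This is system (28–31) of [3]. In terms of partitions, the search for the equilibrium with the largest total repayment becomes
$$\max_{D,x,y,s,q}\ |x|\qquad\text{s.t. (5)–(7)},\quad \ell_N\le c_N,\quad x_i<\ell_i\ \text{ for } i\in D. \tag{8}$$

> **Partition Algorithm [3]**
>
> - Step 0. Begin with $D=\emptyset$.
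> - Step 1. Take the maximal solution of (5)–(7).
> - Step 2. If $\ell_N\le c_N$, output this solution and stop. Otherwise add to $D$ every $i\in N$ with $c_i<\ell_i$, and return to Step 1.

The following is Theorem 8 of [3], together with the assertion that Step 1 is well defined.

**Theorem 3.** *Let $\ell,\beta,\bar y,\bar s,P$ be nonnegative, and let Assumption 1 hold.*

*(i) For every partition that the algorithm visits, (5)–(7) has a maximal solution, and this solution has $x_i<\ell_i$ for all $i\in D$.*

*(ii) The algorithm stops after at most $n$ augmentations of $D$.*

*(iii) The output is the maximal equilibrium. Together with the final partition, it is optimal for (8).*

**Remark 1.** The bound is phrased in [3] as $n$ iterations of Step 1. By (ii), $n$ executions of Step 1 do identify the optimal partition. One more execution can occur only when all banks default, and it merely evaluates their repayments. A single bank with $\ell_1=1$ and no assets needs this extra execution. The bound on termination must therefore count returns to Step 1, as in Proposition 4 of [3].

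## 3 A Relaxation Perspective on the Algorithm

### 3.1 Nested Relaxations

Write $z=(x,q)$, a point of the box $B:=[0,\ell]\times[0,1]$. Let $y(z)$ and $s(z)$ be the sales that (3)–(4) prescribe at $z$, and let $a(z)$ be the cash that the banks would have after selling everything. Since $[d-(\bar y_i\wedge d^+)]^+=[d-\bar y_i]^+$ for every real $d$, we have
$$s(z)=\bar s\wedge\frac{[\ell-\beta-\bar y-xP]^+}{q},\qquad a(z)=\beta+\bar y+q\bar s+xP. \tag{9}$$
Thus $y(z)$ and $s(z)$ are nonincreasing in $z$, while $a(z)$ and $Q(|s(z)|)$ are nondecreasing.

For any set of banks $D$, define
$$K_D:=\{z\in B:\ x_D\le a_D(z),\ \ q\le Q(|s(z)|)\}. \tag{10}$$
The price constraint does not depend on $D$. Adding a bank to $D$ adds one inequality and changes nothing else, so
$$D\subseteq D'\ \Longrightarrow\ K_{D'}\subseteq K_D. \tag{11}$$
Appendix A.1 proves Theorem 3 by showing that Step 1 computes the greatest element of $K_D$.

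**Remark 2.** The proof uses only that the interbank income $xP$ is nonnegative and nondecreasing in $x$. It therefore covers stochastic $P$. It also covers senior external debts $b$, for which $xP$ is replaced throughout by $(x-b)^+P$.

### 3.2 Computing a Single Round

Theorem 3 does not depend on how Step 1 is carried out, and its proof does not use this subsection. For computation, one can fix $x_N=\ell_N$, $y_D=\bar y_D$ and $s_D=\bar s_D$, start from $(x_D,y_N,s_N,q)=(\ell_D,0,0,1)$, and repeat the simultaneous update
$$(x_D,\ y_N,\ s_N,\ q)\ \leftarrow\ \big(\ell_D\wedge a_D(z),\ y_N(z),\ s_N(z),\ Q(|s|)\big). \tag{12}$$

**Proposition 4.** *In the setting of Theorem 3, suppose also that $Q$ is left-continuous. For every partition that the algorithm visits, (12) converges to the maximal solution of (5)–(7).*

This is the iteration of [3, Lemma 13] with two corrections. The update of $s_N$ subtracts $\bar y_N$ from the shortfall, whereas [3] subtracts the previous iterate of $y_N$. We have also added left-continuity. The next example shows that both corrections are needed.

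**Example 5.** Take one bank with $P=0$, $\ell=1$, $\beta=0$, $\bar y=13/16$ and $\bar s=3/4$, and let $D=\emptyset$. The system reduces to $s=\frac34\wedge\frac{3}{16q}$ and $q=Q(s)$.

(a) For $Q(s)=(1-s)^+$, the solutions have $q=3/4$ or $q=1/4$. The iteration of [3] starts with $y=0$, so its first update gives $s=3/4$. Every second iterate thereafter has $q=1/4$. It therefore does not converge to the maximal solution.

(b) Let $Q(s)=1-s$ for $s<1/4$, and $Q(s)=1/4$ otherwise. The only solution has $q=1/4$, but all prices generated by (12) exceed $3/4$. □

## 4 Conclusions

The partition algorithm is constraint generation on the sets $K_D$. Each round finds the greatest point of a relaxation and adds the budget constraints that this point violates. Once no constraint is violated, the point is an equilibrium, and it is maximal because no equilibrium was ever excluded. This argument needs only monotonicity. Continuity enters only when a round is computed by successive approximation.

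## A Proof of Main Results

### A.1 Proof for the Result in Section 2

**Lemma 6.** *Suppose that bank $i$ obeys (3)–(4). Then $c_i<\ell_i$ if and only if $a_i(z)<\ell_i$. In that case $y_i=\bar y_i$, $s_i=\bar s_i$ and $c_i=a_i(z)$.*

*Proof.* If $c_i<\ell_i$, then $y_i$ and $s_i$ are strictly below the second terms of the minima in (3) and (4), also when $q=0$. Hence $y_i=\bar y_i$, $s_i=\bar s_i$ and $a_i(z)=c_i<\ell_i$. The converse follows from $c_i\le a_i(z)$. □

**Lemma 7.** *For every $D$, the set $K_D$ has a greatest element $z^D=(x,q)$, and*
$$x_D=\ell_D\wedge a_D(z^D),\qquad x_N=\ell_N,\qquad q=Q(|s(z^D)|). \tag{13}$$

*Proof.* The map $F(z):=\big(\ell_D\wedge a_D(z),\ \ell_N,\ Q(|s(z)|)\big)$ is nondecreasing from $B$ to $B$, and $K_D=\{z\in B:z\le F(z)\}$ contains $0$. Let $z^D$ be the componentwise supremum of $K_D$. Every $z\in K_D$ satisfies $z\le F(z)\le F(z^D)$, so $z^D\le F(z^D)$. Applying $F$ gives $F(z^D)\in K_D$, and hence $F(z^D)=z^D$. □

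*Proof of Theorem 3.* We first observe that $z\in K_D$, and hence
$$z\le z^D, \tag{14}$$
for every solution of (5)–(7) with default set $D$, for every equilibrium, and for every feasible point of (8), whatever its own partition. Indeed, each of these has $x_D\le c_D\le a_D(z)$. Each also has $s\ge s(z)$, since every bank either obeys (3)–(4) or sells everything. Thus $q=Q(|s|)\le Q(|s(z)|)$.

(i) Let $\Delta(z):=\{i:a_i(z)<\ell_i\}$, a set that can only grow as $z$ decreases. We show by induction that every visited $D$ satisfies
$$D\subseteq\Delta(z^D). \tag{15}$$
This is clear for $D=\emptyset$. Assume it for the current $D$, and let $w^D$ be the quadruple formed by $z^D$ and the sales $y(z^D)$, $s(z^D)$.

By (13), $w^D$ satisfies (5) and (7). By (13), (15) and Lemma 6, every bank in $D$ sells everything and pays $x_i=c_i<\ell_i$, so (6) holds too. By (14) and the monotonicity of the sales, $w^D$ is the maximal solution of (5)–(7). Step 1 therefore returns $w^D$.

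By Lemma 6 and (15), Step 2 either stops or replaces $D$ by $D'=\Delta(z^D)\supsetneq D$. In the latter case (11) gives $z^{D'}\le z^D$, so
$$D'=\Delta(z^D)\subseteq\Delta(z^{D'}).$$
This completes the induction and proves (i).

(ii) Each augmentation adds at least one of the $n$ banks.

(iii) When the algorithm stops, $w^D$ has $x_i=c_i<\ell_i$ on $D$ and $x_i=\ell_i\le c_i$ on $N$. It is therefore feasible for (8) and satisfies (2). It satisfies (3)–(5) by construction, so it is an equilibrium. By (14) and the monotonicity of the sales, it dominates every equilibrium. By (14) again, it is optimal for (8). □

### A.2 Proof for the Result in Section 3

*Proof of Proposition 4.* The update (12) preserves domination and fixes $w^D$. Its starting point dominates every quadruple with the same fixed coordinates. The iterates therefore decrease in the domination order and converge to a quadruple $w$ that dominates $w^D$.

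Let $z^k\downarrow z=(x,q)$ be their payment and price coordinates. We claim that $s(z^k)\to s(z)$. This is clear if $q>0$. If $q=0$, consider the $i$th numerator in (9), which is nonnegative and nondecreasing in $k$. If its limit is zero, then $s_i(z^k)=0=s_i(z)$ for all $k$. If its limit is positive, then $s_i(z^k)=\bar s_i=s_i(z)$ for all large $k$.

The functions $a$ and $y$ are continuous, total illiquid sales are nondecreasing along the iteration, and $Q$ is left-continuous. We may thus pass to the limit in (12), so $w$ is a fixed point of the update. It has $x_D\le a_D(z)$ and $q=Q(|s|)\le Q(|s(z)|)$, which gives $z\in K_D$ and $z\le z^D$. Since $w$ dominates $w^D$, we obtain $z=z^D$, and hence $w=w^D$. □
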